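# When Do Diffusion Models Learn Hidden Inter-Feature Rules Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) often break precise relations between features, such as the one linking the position of the sun to the length of a shadow. Han et al. (2025) attribute this to the denoising score matching (DSM) objective, but their lower bounds concern networks that process each patch separately. We determine what DSM does when the network sees all features, and we measure the outcome on generated samples. For one rule and a broad class of networks, the outcome is governed by a function $\lambda$, the *rule gain*, which solves an explicit least-squares problem. Where $\lambda>0$, the rule error after training time $\tau$ is $\tau^{-\min(\lambda,1/2)+o(1)}$. Where $\lambda<0$, the fully trained model repels samples from the rule. We then prove two results for two-layer polynomial networks. First, a finite network trained on finitely many samples satisfies any regular system of algebraic rules with *zero* error, with probability as close to one as desired. Second, for an irreducible rule $g=0$ on at least three features, a large network attracts samples to the rule for every data distribution if and only if $g=|\nabla g|^2=0$ has no complex solution. The light-shadow rule fails this test: at every degree above three, there are data for which the DSM optimum never generates 99% of the valid images. Guidance from a smaller network removes the repulsion and needs no knowledge of the rule.

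## 1 Introduction

DMs (Ho et al., 2020; Song et al., 2021) can produce images in which every object looks right while the relations between objects are wrong. Han et al. (2025) isolated this failure with four synthetic tasks. Their models respected coarse-grained rules, which are inequalities between features. They missed fine-grained rules, which are equations such as the light-shadow law $l_1h_2=l_2h_1$.

The proposed explanation is that DSM is incompatible with rule conformity. The supporting theorems treat one affine rule and bound an error in the score. They use a network in which no neuron sees two patches, and such a network cannot couple the patches under any objective. The central question is therefore open: *if a network is able to express a rule, does DSM make its samples obey it?*

Standard convergence bounds do not answer this. They integrate the excess loss against $dt/t$, where $t$ is the noise variance. On a curved rule, a finite network typically keeps a positive excess loss as $t\to0$, so the integral diverges. We instead compute the trained network at small noise and analyze the sampler that it defines. The **key contributions** are as follows.

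*Quantitatively*, we identify the rule gain $\lambda$. Its sign decides whether the rule attracts or repels samples. Its value gives the exact exponent of the rule error, both in the noise level and in the training time (Section 4.1). For polynomial networks, $\lambda$ is the least-squares approximation of the constant $1$ by polynomial multiples of $|\nabla g|^2$.

*Positively*, we prove that fine-grained rules can be learned exactly. For any regular system of polynomial rules with algebraic coefficients, the DSM optimum of a large enough finite network generates samples with zero rule error and nearly the right distribution (Section 4.2).

*Negatively*, we show that a real incompatibility exists, and we classify the rules that have it (Section 4.3). Hyperplanes, spheres and round cylinders do not have it. Every other irreducible quadratic rule on three or more features does. For these rules, a larger network can have lower DSM loss and repel samples that a smaller network attracts.

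*Methodologically*, we show that the smallest network that detects the rule can serve as guidance (Section 5). No contrastive data or description of the rule is needed.

All proofs are in Appendix A.

## 2 Related Work

**Rule Learning in DMs.** The closest work is Han et al. (2025). From it we take the multi-patch data, the weight-tied polynomial network, and the use of separate weights at each noise level. Lu et al. (2025) connect rule violations to a local generation bias. Wang et al. (2026) measure when rule learning begins during training. Huang et al. (2025) analyze autoregressive diffusion as a remedy. Montanari and Vu (2025) derive sampling failures from conjectured computational hardness. Our failures are unconditional and occur in fixed dimension.

**DMs on Manifolds.** Pidstrigach (2022) and Li et al. (2025) deduce concentration on a manifold from an assumed accuracy of the score. Li et al. allow a uniform error $o(1/t)$, whereas the networks studied here generally have uniform error of order $1/t$. Fu et al. (2026), Huang et al. (2026) and Shen et al. (2026) prove approximate recovery guarantees. We know of no earlier proof of exact conformity to general curved rules by a fixed finite network at its DSM optimum, or of a criterion for repulsion.

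**Restricted Denoisers.** Levine and Weiss (2026) study polynomial denoisers and their dependence on data moments. George and Macris (2026) compute learning curves for random features on manifold data. Wang and Pehlevan (2025) and Del Bono et al. (2026) analyze slow training of linear denoisers.

**Borrowed Tools.** Expanding a denoising loss into derivative penalties goes back to Bishop (1995) and Alain and Bengio (2014). The threshold $1/2$ and the avoidance of unstable points are familiar from stochastic approximation (Chung, 1954; Pemantle, 1990). Our counterexamples exploit the degeneracy of multivariate interpolation (Mairhuber, 1956). Lemma A.2 combines a zero estimate with Liouville's inequality, as is usual in transcendence theory.

## 3 Modeling Hidden Inter-Feature Rules

### 3.1 Data and Tasks

**Definition 3.1 (Rule-constrained data).** Let $g:\mathbb R^P\to\mathbb R^c$ be smooth, with $c<P$. Let $M$ be the manifold on which $g=0$ and the Jacobian $\nabla g$ has rank $c$. The feature vector $z$ has a law $p$ with compact support in $M$ and bounded density with respect to surface measure. On each component of $M$ that meets the support, the density is bounded below on some nonempty open set.

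For a single rule ($c=1$) we write $q=\sum_i(\partial_ig)^2=|\nabla g|^2$. In Han et al. (2025), Tasks A and B have $g=l_1h_2-l_2h_1$. Tasks C and D are affine, and so is the norm rule $z_1+z_2=1$ used in their theory.

A multi-patch image consists of patches $z_i\mathbf u_i$, with unit vectors $\mathbf u_i$, together with bounded patches independent of $z$. For the polynomial networks below, the DSM optimum and its sampler split exactly into a part for $z$ and a part for the remaining coordinates (Appendix A.1). We therefore work in $\mathbb R^P$.

### 3.2 Networks, Training and Sampling

Let $z_t=z+\sqrt t\,\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, and let $p_t$ be its density. Other Gaussian schedules reduce to this one by rescaling. We write the model score as $v/t$, so the DSM loss is
$$L_t(v)=t^{-1}\,\mathbb E\big|v(z_t)+\sqrt t\,\epsilon\big|^2 .$$

**Polynomial networks.** We add biases and output weights to the network of Han et al., and let each neuron see every patch:
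$$v(x)=\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle+b_r)\,w_r ,$$
where $\sigma$ is a polynomial of degree $D\ge1$. Powers of affine forms span the polynomials, so such neurons span
$$\mathcal G_D=\{\nabla U:\deg U\le D+1\}.$$
This space contains the usual linear skip connection. If $m\ge\dim\mathcal G_D$, almost every choice of inner weights already spans it. Hence every global minimizer of $L_t$, and every stationary point with spanning neurons, realizes the unique minimizer over $\mathcal G_D$.

**Other architectures.** Fixing the hidden layers of a network and varying its last layer gives a finite-dimensional space $\mathcal F$ of vector fields. We assume that these fields are smooth and that they and their derivatives grow at most polynomially. We call $\mathcal F$ *admissible* if $\mathcal F=\mathcal G_D$, or if no nonzero $v\in\mathcal F$ has both $v=0$ and $\nabla v=0$ on $\operatorname{supp}p$. Put
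$$v_t=\arg\min_{v\in\mathcal F}L_t(v),\qquad \mathcal F_1=\{v\in\mathcal F:v=0\text{ on }\operatorname{supp}p\}.$$

**Sampling.** We use the continuous-time DDPM sampler, started from $\mathcal N(0,TI)$ at level $T$. In the time $s=\log(T/t)$ it reads
$$dX=v_t(X)\,ds+\sqrt t\,dB_s. \tag{1}$$
We write $X_t$ for the state at level $t$. The *output* is $X_0=\lim_{t\to0}X_t$. A path that explodes or does not converge has no output. We also write $\mathbb P_{y,t_0}$ for the sampler restarted from $y$ at level $t_0$.

## 4 DMs' Success and Failure from a Theoretical Perspective

### 4.1 The Rule Gain

We first identify the trained network at small noise. Matrix and tensor norms are Frobenius norms.

**Theorem 4.1.** *If $\mathcal F$ is admissible, then $v_t=v_0+O(t)$, where $v_0$ minimizes $\mathbb E\|\nabla v(z)+I\|^2$ over $\mathcal F_1$. Moreover $L_t(v_t)\to P+\mathbb E\operatorname{div}v_0(z)$.*

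*Suppose that $\mathcal F=\mathcal G_D$ and that $g$ is one irreducible polynomial of degree $k$. If $D<2k-1$, then $\mathcal F_1=\{0\}$. Otherwise*
$$v_0=-\tfrac12\nabla(g^2h),\qquad h\in\operatorname*{arg\,min}_{\deg h\le D+1-2k}\mathbb E\big(h(z)q(z)-1\big)^2. \tag{2}$$

For the rest of this subsection let $c=1$. Let $\Omega=M$ in the setting of (2), and otherwise let $\Omega$ be the interior of $\operatorname{supp}p$ in $M$. Every field in $\mathcal F_1$ vanishes on $\Omega$, so near $\Omega$ we have $v_0=-gw$ for a smooth field $w$.

**Definition 4.2 (Rule gain).** The *rule gain* is $\lambda=\langle w,\nabla g\rangle$. On $\Omega$ it equals $-\operatorname{div}v_0$. In the setting of (2), it equals $hq$ on $M$.

The gain is the rate at which the drift removes a small violation of the rule. Perfect denoising corresponds to $\lambda=1$. DSM fits this value in mean square, but each sample depends on the value at one point.

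**Theorem 4.3 (The gain decides conformity).** *Let $\mathcal F$ be admissible.*

1. *If $\mathcal F_1=\{0\}$, the law of the output is absolutely continuous, so the output lies on $M$ with probability zero.*
2. *Almost surely on the event $\{X_0\in\Omega\}$, we have $\lambda(X_0)\ge0$ and*
$$\limsup_{t\to0}\frac{\log|g(X_t)|}{\log(1/t)}=-\min\{\lambda(X_0),\tfrac12\}.$$
*This is a limit when $\lambda(X_0)<1/2$. Both statements hold for every initialization.*
3. *If $x\in\Omega$ and $\lambda(x)>0$, then for every $\rho>0$,*
$$\mathbb P_{y,t_0}\big(g(X_0)=0,\ |X_0-x|\le\rho\big)\to1\quad\text{as }(y,t_0)\to(x,0).$$
4. *In the setting of (2), let $x\in M$, $\lambda(x)<0$ and $R>|x|$. There is $\delta>0$ such that*
$$\mathbb P_{y,t_0}\Big(\sup_t|X_t|\ge R\ \text{ or }\ \liminf_{t\to0}|g(X_t)|\ge\delta\Big)\to1\quad\text{as }(y,t_0)\to(x,0).$$

Patch-separable networks fall under part 1. Each coordinate of such a field depends on one feature, so no nonzero field vanishes along a segment of $z_1+z_2=1$.

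Part 4 is a different failure. Take a valid image with negative gain, add arbitrarily little noise, and run the optimal model. The result leaves the image range or violates the rule by a fixed margin.

Part 2 also describes imperfect data. If the training features carry Gaussian jitter of variance $\delta^2$, the optimal score at level $t$ is the jitter-free optimal score at level $t+\delta^2$. Where $0<\lambda<1/2$, a rule error of order $\delta$ in the data is therefore amplified to $\delta^{2\lambda+o(1)}$ in the samples.

The same exponent governs finite training. At each level, run gradient flow from zero on the last layer, with the mean squared denoising error $tL_t/2$, for time $\tau$. Let $X_0^\tau$ be the resulting output.

**Theorem 4.4 (Training-time law).** *Let $\mathcal F$ be admissible, $x\in\Omega$ and $\lambda(x)>0$. For every $\delta>0$,*
$$\lim_{(y,t_0)\to(x,0)}\ \limsup_{\tau\to\infty}\ \mathbb P_{y,t_0}\left(\left|\frac{\log|g(X_0^\tau)|}{\log\tau}+\min\{\lambda(x),\tfrac12\}\right|>\delta\right)=0,$$
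*where a missing output is counted in the exceptional event.*

A small gain thus looks like a plateau. At $\lambda=0.05$, the leading power of $\tau$ falls by only 11% when training is made ten times longer.

### 4.2 Finite Networks Learn Algebraic Rules Exactly

The next result concerns the full sampler, started from noise, and allows any number of simultaneous rules.

**Theorem 4.5 (Exact rule learning).** *Let $g=(g_1,\dots,g_c)$ be polynomials with real algebraic coefficients, and let $p$ satisfy Definition 3.1. Fix $\eta>0$ and $T\ge\max\{1,\mathbb E|z|^2/\eta^2\}$. For all sufficiently large $D$, the sampler of the DSM optimum over $\mathcal G_D$ can be coupled with $z\sim p$ so that*
$$\mathbb P\big(X_0\text{ exists},\ \ g(X_0)=0,\ \ |X_0-z|\le\eta\big)\ge1-\eta .$$
*For each such $D$, almost surely the same holds for the minimizer of the empirical DSM loss on $n$ independent samples, for all sufficiently large $n$.*

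The learner is not told the rules or their number. The rule error is zero at finite width, degree and sample size, although the distribution is learned only approximately. Coarse-grained rules that hold on the data with margin $\eta$ are inherited through the coupling.

Algebraicity cannot simply be dropped. If no nonzero polynomial vanishes on the data, then $\mathcal F_1=\{0\}$ at every degree.

For affine rules, a linear activation already gives conformity with probability one (Appendix A.1). In the data model of Han et al., the constant error thus disappears once the neurons see both patches.

### 4.3 Which Rules Are Incompatible with DSM?

Theorem 4.5 chooses the network after the data distribution. We now fix the network first. At the smallest useful degree, $D=2k-1$, the polynomial $h$ in (2) is constant, and
$$\lambda=q\,\frac{\mathbb Eq}{\mathbb Eq^2}>0\quad\text{on }M. \tag{3}$$
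Every larger network contains this attracting model. The question is whether DSM keeps the gain positive when given more freedom.

**Theorem 4.6 (Classification).** *Let $P\ge3$, and let $g$ be an irreducible polynomial of degree $k$ with $M\neq\emptyset$.*

1. *If $g$ and $q$ have no common zero in $\mathbb C^P$, there is $D_0$ such that $\lambda\equiv1$ on $M$ for every $D\ge D_0$ and every data law.*
2. *Otherwise, for every $D\ge2k$ and every nonempty open $O\subset M$, there is a smooth density supported in $O$ with $p(\lambda<0)>0$.*
3. *If moreover $\nabla g$ vanishes at a point of the closure of $O$, then for every $\eta>0$ the density can be chosen so that $p(\lambda<0)\ge1-\eta$.*

*Among quadratic rules, the first case holds exactly for spheres and round cylinders.*

The light-shadow rule with positive lengths falls under part 3, since its gradient vanishes at the origin. For every $D\ge4$, there are therefore smooth data on which 99% of the valid images have negative gain. By Theorem 4.3, the optimal model never outputs these images, and it drives slightly noised copies of them off the rule. The cubic network has higher loss at small noise and attracts at all of them. This failure comes from the objective, since the larger network contains the cubic one.

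| Rule | Degree | Gain |
|---|---|---|
| Affine (norm rule, Tasks C and D) | $D\ge1$ | $1$ |
| Sphere | $D\ge3$ | $1$ |
| $l_1h_2=l_2h_1$ (Tasks A and B) | $D\le2$ | $0$; the rule holds with probability zero |
| $l_1h_2=l_2h_1$ | $D=3$ | $\lvert z\rvert^2\,\mathbb E\lvert z\rvert^2/\mathbb E\lvert z\rvert^4$; small scenes converge slowly |
| $l_1h_2=l_2h_1$ | $D\ge4$ | can be negative on 99% of the data |

## 5 Mitigation Strategy with Guidance from a Smaller Network

### 5.1 Guidance without Knowing the Rule

The classifier guidance of Han et al. needs the rule in order to build contrastive pairs. Equation (3) suggests a guide that DSM finds by itself. Write $v_t^{(D)}$ for the optimum over $\mathcal G_D$.

**Proposition 5.1.** *Let $g$ be one irreducible polynomial of degree $k$. Let $D_*$ be the least degree with $\lim_{t\to0}L_t(v_t^{(D)})<P$. Then $D_*=2k-1$. For every $D$ and all sufficiently large $\omega$, the guided field*
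$$v_t^{(D)}+\omega\,v_t^{(D_*)}$$
*has gain at least $1/2$ on $\operatorname{supp}p$, and parts 2 and 3 of Theorem 4.3 apply to it. Almost surely, this remains true if the guide is trained on only $\binom{P+2k-1}{P}$ samples.*

The guidance can be switched on below any chosen noise level. For the light-shadow rule, 35 samples suffice to train the guide. The guide in effect recovers a polynomial that vanishes on the data, as in Livni et al. (2013). Karras et al. (2024) also use a smaller network for guidance, but steer away from it.

### 5.2 Discussion of Limitations

Our results assume separate weights at each noise level, smooth activations and continuous-time sampling. The features are linear functions of the image, so the results do not rank the rendered tasks of Han et al. by difficulty.

Theorem 4.5 gives no explicit degree or sample size. The exponents and the classification concern one rule at a time. Finally, the high-probability violation in Theorem 4.3 is for a restart near a repelling image. A sampler started from pure noise never outputs such an image, but it may land elsewhere on the rule.

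## 6 Conclusion

DSM can teach a finite network an exact curved rule. It can also select a model that repels samples from a rule that the network is able to enforce. Both outcomes come from fitting the rule gain to $1$ in mean square: conformity needs the gain to be positive pointwise, and least squares does not guarantee this. For large polynomial networks, the complex zeros of $|\nabla g|^2$ on the rule determine whether the guarantee holds for all data.

## A Proofs

### A.1 Reduction to Features

Suppose that in some orthonormal basis the data are $(z,z')$ with independent blocks. The noised blocks are independent, so the true score has the form $(s_1(z_t),s_2(z_t'))$. DSM projects it in $L^2$ onto $\mathcal G_D$.

Let $\hat s_1,\hat s_2$ be the projections for the two separate problems. For every polynomial $U$ of degree at most $D+1$,
$$\mathbb E\langle s_1-\hat s_1,\nabla_zU\rangle=\mathbb E\langle s_1-\hat s_1,\nabla_z\mathbb E_{z_t'}U\rangle=0,$$
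and the same holds for the second block. So the joint optimum is $(\hat s_1,\hat s_2)$, and (1) splits into two independent equations.

The coordinate normal to an affine rule is constant, so it is such a block. Its true score is affine and is learned exactly. In the sampler it is a Brownian bridge that ends on the rule. For $D=1$ the remaining coordinates solve a linear equation with bounded coefficients, so the output exists almost surely.

### A.2 Proof of Theorem 4.1

Put $\mathcal B_t(v,\phi)=\mathbb E\langle v(z_t),\phi(z_t)\rangle$, which is positive definite for $t>0$. By Gaussian integration by parts, $v_t$ is characterized by
$$\mathcal B_t(v_t,\phi)=-t\,\mathbb E\operatorname{div}\phi(z_t)\qquad(\phi\in\mathcal F). \tag{4}$$
Taking $\phi=v_t$ gives $L_t(v_t)=P+\mathbb E\operatorname{div}v_t(z_t)$. The limit of the loss therefore follows from the expansion of $v_t$.

**Polynomial networks.** This part holds for every compactly supported law. The heat operator $e^{t\Delta/2}=I+O(t)$ is a bijection of $\mathcal G_D$. With $u=e^{t\Delta/2}v$, Hermite expansion in $\epsilon$ gives
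$$tL_t(v)=\sum_{j=0}^Dt^jQ_j(u,u)+2t\,\mathbb E\operatorname{div}u(z)+tP,\qquad Q_j(u,\phi)=\frac{\mathbb E\langle\nabla^ju(z),\nabla^j\phi(z)\rangle}{j!}.$$

Let $\mathcal F_j$ consist of the fields whose derivatives of order less than $j$ vanish on $\operatorname{supp}p$. Thus $\mathcal F_0=\mathcal G_D$ and $\mathcal F_{D+1}=\{0\}$. Declare the gradients of nonconstant monomials orthonormal, and let $\mathcal H_j=\mathcal F_j\ominus\mathcal F_{j+1}$. Testing the optimality equation against $\phi\in\mathcal H_j$ and dividing by $t^j$ gives
$$\sum_{i\ge j}t^{i-j}Q_i(u_t,\phi)=\begin{cases}-t\,\mathbb E\operatorname{div}\phi,&j=0,\\-\mathbb E\operatorname{div}\phi,&j=1,\\0,&j\ge2.\end{cases} \tag{5}$$

This is a linear system $A(t)u_t=b(t)$, polynomial in $t$. The form $Q_j$ annihilates $\mathcal F_{j+1}$ and is positive definite on $\mathcal H_j$. So $A(0)$ is block triangular and invertible. Hence $u_t$ and $v_t$ both equal $v_0+O(t)$.

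At $t=0$, the first line of (5) says that $v_0\in\mathcal F_1$. The second is the normal equation for $\mathbb E\|\nabla v+I\|^2$ on $\mathcal F_1$.

**Other admissible spaces.** The form $\mathcal B_t$ is smooth in $t\ge0$, and $\mathcal B_0$ has kernel $\mathcal F_1$. For $v,\phi\in\mathcal F_1$,
$$\mathcal B_t(v,\phi)=t\,\mathbb E\langle\nabla v,\nabla\phi\rangle+O(t^2). \tag{6}$$
Divide (4) by $t$ for $\phi\in\mathcal F_1$, and leave it unchanged on a complement. The resulting system is smooth in $t$ and block triangular at $t=0$. Its diagonal blocks are $\mathcal B_0$ on the complement and $\mathbb E\langle\nabla v,\nabla\phi\rangle$ on $\mathcal F_1$. Both are positive definite, and we conclude as before.

**One irreducible rule.** The polynomial $g$ is also irreducible over $\mathbb C$. Otherwise it would be a constant multiple of $f\bar f$, and all its real zeros would be singular. A nonempty open subset of $M$ has dimension $P-1$, so it is Zariski dense in the complex hypersurface. Hence a polynomial that vanishes on such a subset is divisible by $g$.

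If $\nabla U\in\mathcal F_1$, then $U$ is constant on an open subset of $M$, so $U=\text{const}+gr$. There $\nabla U=r\nabla g$, so $g$ divides $r$. Thus
$$\mathcal F_1=\{-\tfrac12\nabla(g^2h):\deg h\le D+1-2k\}.$$
On $M$ such a field has $\nabla v=-h\nabla g\nabla g^\top$, so $\|\nabla v+I\|^2=P-1+(hq-1)^2$. This gives (2). ∎

### A.3 Proof of Theorem 4.3

The following lemma allows any number of rules.

**Lemma A.1 (Capture).** *Let $g(x)=0$, $0\le t_1<t_0\le1$, $K\ge1$ and $0<\mu\le1/4$. Suppose that on the ball $B(x,\rho)$, for $t_1<t\le t_0$,*
$$\langle g,\nabla g\,v_t\rangle\le-\mu|g|^2+Kt|g|,\qquad|v_t|\le K(|g|+t),\qquad\|\nabla g\|,\ |\Delta g|\le K.$$
*Under $\mathbb P_{y,t_0}$, the probability of leaving the ball before level $t_1$ is at most*
$$C_PK^2\mu^{-3/2}\big(|y-x|+\sqrt{t_0}\big)/\rho.$$
*If $t_1=0$, almost every path that stays in the ball converges to a zero of $g$.*

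*Proof.* We may assume that $y$ is in the ball. Use $t=t_0e^{-s}$, and let $\theta$ be the first time at which the path exits or reaches level $t_1$. Before $\theta$, the Itô drift of $|g(X)|^2$ is at most
$$-2\mu|g|^2+3Kt|g|+K^2t\le-\mu|g|^2+4K^2t/\mu.$$
Applying Itô's formula to $e^{\mu s}|g|^2$ gives
$$\mathbb E\big[|g(X)|^2\mathbf 1_{s<\theta}\big]\le e^{-\mu s}K^2\big(|y-x|^2+6t_0/\mu\big).$$
It follows that $\mathbb E\int_0^\theta|v_t|\,ds\le CK^2\mu^{-3/2}(|y-x|+\sqrt{t_0})$. The supremum of the noise term in (1) has mean at most $2\sqrt{Pt_0}$. Markov's inequality now gives the exit bound.

On $\{\theta=\infty\}$, both $\int|v_t|\,ds$ and $\int|g|\,ds$ are almost surely finite. So $X$ converges, and $g$ vanishes at the limit. ∎

**Part 1.** Here $v_0=0$, so the score $v_t/t$ is locally bounded, uniformly in $t$. By Girsanov's theorem, the path law restricted to paths that stay in a given ball is absolutely continuous with respect to that of Brownian motion. Every convergent path stays in some ball.

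**Part 2.** Put $\xi=g(X)/\sqrt t$. Near $\Omega$, Itô's formula gives
$$d\xi=\big(a_s\xi+O(\sqrt t)\big)ds+\langle\nabla g,dB\rangle,\qquad a_s=\tfrac12-\lambda(X).$$
For an integer $N\ge1$, let $\Phi=\log(N^2+\xi^2)$ and $Y=\xi^2/N^2$. The drift of $\Phi$ is
$$2a_s\frac{Y}{1+Y}+\frac{q(X)}{N^2}\,\frac{1-Y}{(1+Y)^2}+O(\sqrt t). \tag{7}$$

Work on the event $\{X_0\in\Omega\}$. There $a_s\to a:=\frac12-\lambda(X_0)$ and $q(X)\to q(X_0)>0$. The martingale part of $\Phi$ has quadratic variation $O(s)$, so it is almost surely $o(s)$, for all $N$ simultaneously. Letting $N\to\infty$ in (7) shows that
$$\limsup_{s\to\infty} s^{-1}\log|\xi|\le\max(a,0).$$

Suppose that $a\le0$. If the left side were negative, then $\xi$ and its drift would decay exponentially. The martingale $\int\langle\nabla g,dB\rangle$ would then converge. This has probability zero, because its quadratic variation diverges.

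Suppose that $a>0$. Choose $N$ so that eventually $q(X)/N^2\le a_s$. The first two terms of (7) then sum to at least
$$\frac{q(X)}{N^2}\,\frac{2Y^2+Y+1}{(1+Y)^2}\ge\frac{q(X)}{2N^2}. \tag{8}$$
So $\Phi$ grows at least linearly, and $Y\to\infty$. The drift (7) then tends to $2a$, which gives $s^{-1}\log|\xi|\to a$.

Since $g(X)=\sqrt t\,\xi$, this proves the exponent. If $\lambda(X_0)<0$, it forces $|g(X_t)|\to\infty$, which contradicts convergence.

**Part 3.** Near $x$ we have $v_t=-gw+O(t)$ and $\langle w,\nabla g\rangle\ge\lambda(x)/2$. Apply Lemma A.1 on a small ball.

**Part 4.** Choose $\rho,\mu>0$ so that, on the closed ball $\bar B(x,\rho)$, we have $\lambda\le-\mu$, $h\le-\mu$ and $\nabla g\ne0$. Let $\theta$ be the first time at which $X$ leaves this ball or $|g(X)|=\delta_1$. Tanaka's formula gives
$$\mu\int_0^\theta|g(X)|\,ds\le\delta_1+O_{\mathbb P}(\sqrt{t_0}).$$
The displacement before $\theta$ is therefore at most $C\delta_1+O_{\mathbb P}(\sqrt{t_0})$. Fix $\delta_1$ so that $C\delta_1<\rho/2$.

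If $\theta=\infty$, the path converges to a point of $M$ with negative gain, which part 2 excludes. So with probability tending to one, the path reaches $|g|=\delta_1$ inside the ball. At that moment $\Psi=g^2h/2$ is at most $-\mu\delta_1^2/2$.

While $|X|<R$, the drift of $\Psi(X)$ is $-|\nabla\Psi|^2+O(t)$, and its martingale part has total variance $O(t_0)$. With probability tending to one, $\Psi$ thus stays below $-\mu\delta_1^2/4$ until $|X|=R$. Since $h$ is bounded on $\{|X|\le R\}$, this bounds $|g|$ from below. ∎

### A.4 Proof of Theorem 4.4

**The partially trained network.** Give $\mathcal F$ the inner product induced by the last-layer weights, and let $G_t$ be the operator of $\mathcal B_t$. Gradient flow gives $v_t^\tau=(I-e^{-\tau G_t})v_t$. By (4), $\|G_tv_t\|\le Ct$, and therefore
$$\|v_t^\tau\|\le C\min(1,\tau t),\qquad\|G_tv_t^\tau\|\le Ct.$$
Let $\phi_t^\tau$ be the orthogonal projection of $v_t^\tau$ onto $\mathcal F_1=\ker G_0$. Since $G_t=G_0+O(t)$, we have $v_t^\tau=\phi_t^\tau+O(t)$, uniformly in $\tau$.

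The remainder $r=e^{-\tau G_t}v_t$ satisfies $\mathcal B_t(r,r)\le C/\tau$, and $v_0-\phi_t^\tau=r+O(t)$. By (6), which also holds for $\mathcal G_D$,
$$\mathbb E\|\nabla(v_0-\phi_t^\tau)\|^2\le C\big((\tau t)^{-1}+t\big).$$
On the finite-dimensional space $\mathcal F_1$, this seminorm controls the gain at $x$. The gains of the bounded family $\phi_t^\tau$ are uniformly Lipschitz near $x$.

Fix a small $\delta'>0$. We can therefore choose $\rho,\bar t$ small and $\Lambda$ large so that the gain of $\phi_t^\tau$ is within $\delta'$ of $\lambda(x)$ on $B(x,2\rho)$ whenever $\Lambda/\tau\le t\le\bar t$.

**Levels above $\Lambda/\tau$.** By Lemma A.1, the path stays in $B(x,\rho)$ down to level $\Lambda/\tau$, except with probability $O(|y-x|+\sqrt{t_0})$, uniformly in $\tau$. We work on the event that it stays, and discard further events whose probability vanishes as $\tau\to\infty$.

This phase lasts $S=\log\tau+O(1)$. Formula (7) holds with $|a_s-a|\le\delta'$, where $a=\frac12-\lambda(x)$. The stopped martingale part of $\Phi$ is $O_{\mathbb P}(\sqrt S)$, uniformly on $[0,S]$. Taking $N$ large gives
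$$\log|\xi_S|\le(\max(a,0)+2\delta')S.$$
If $a>0$, take $\delta'<a/2$. Then (8) gives $\Phi_s\ge c's-O_{\mathbb P}(\sqrt S)$ for some $c'>0$. So $Y\to\infty$ uniformly on $[\delta'S,S]$, and (7) yields
$$\log|\xi_S|\ge(a-\delta')(1-\delta')S-o_{\mathbb P}(S).$$

**Levels below $\Lambda/\tau$.** In $B(x,2\rho)$ the score is now $O(\tau|g|+1)$, and the remaining noise is $O_{\mathbb P}(\tau^{-1/2})$. Apply Grönwall's inequality pathwise, in both time directions. It shows that $|g(X_0^\tau)|$ and $|g(X_{\Lambda/\tau}^\tau)|$ bound each other up to a constant factor and an additive $O_{\mathbb P}(\tau^{-1/2})$. It also shows that the displacement tends to zero, so the path stays in $B(x,2\rho)$.

Since $\delta'$ is arbitrary, this proves the upper bound on the rule error. It also proves the lower bound when $\lambda(x)<1/2$.

It remains to exclude $|g(X_0^\tau)|\le\tau^{-1/2-\delta}$. Put $t_1=1/(\tau\log\tau)$. On that event, backward Grönwall gives $\sup_{t\le t_1}|g(X_t^\tau)|=O_{\mathbb P}(\sqrt{t_1})$. The drift of $g$ below level $t_1$ then integrates to $o_{\mathbb P}(\sqrt{t_1})$. Hence, on that event,
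$$g(X_{t_1}^\tau)+\langle\nabla g(X_{t_1}^\tau),Z\rangle=o_{\mathbb P}(\sqrt{t_1}),$$
where $Z\sim\mathcal N(0,t_1I)$ is the remaining noise. Given $X_{t_1}^\tau$, the left side is Gaussian with variance of order $t_1$. So the event has vanishing probability. ∎

### A.5 Proof of Theorem 4.5

We show that the expansion of Theorem 4.1 is valid below a level $\exp(-D^{O(1)})$, and that the sampler tracks the true process down to that level. Constants may depend on $g$, $p$ and $T$, but not on $D$. Write $a\lesssim b$ for $a\le\exp(D^C)\,b$, where $D\ge2$. Let $k=\max_i\deg g_i$.

**Lemma A.2.** *There is $K=\exp(D^C)$ such that, within distance one of $\operatorname{supp}p$, we have $\|v_0\|_{C^2}\le K$ and $|v_t-v_0|\le Kt$ for $t\le1/K$.*

*Proof.* All coefficients in (5) are $\lesssim1$. It suffices to prove that
$$Q_j(u,u)\gtrsim1\qquad\text{for unit vectors }u\in\mathcal H_j. \tag{9}$$
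Indeed, substitution through the $D+1$ triangular blocks then gives $\|A(0)^{-1}\|\lesssim1$, and a Neumann series gives the lemma.

We treat one component of $M$. If the support meets several, use one base point in each and stack the matrices $J_j$ below.

*An algebraic chart.* On an open set where the density is bounded below, use $P-c$ of the coordinates as a chart. Choose a point at which they are rational. Its other coordinates form an isolated solution of algebraic equations, so they are algebraic. Let $\gamma(y)=\sum_\alpha\gamma_\alpha y^\alpha$ parametrize $M$ around this point.

The coefficients $\gamma_\alpha$ lie in one number field. By Eisenstein's theorem on algebraic power series, there is an integer $N\ge1$ such that all $N^{|\alpha|+1}\gamma_\alpha$ have algebraic integer entries. Their conjugates are bounded by $C^{|\alpha|+1}$, by the analytic implicit function theorem for the conjugate equations.

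*A zero estimate.* If $\deg f\le D$ and $f\circ\gamma\not\equiv0$, then $f\circ\gamma$ vanishes at $0$ to order at most $k^cD$. To see this, restrict to a line on which the lowest homogeneous part of $f\circ\gamma$ is nonzero. The image of the line lies on an irreducible curve of degree at most $k^c$, on which $f$ is not identically zero. Bézout's theorem gives the bound.

*A singular value bound.* Let $J_j$ map $u\in\mathcal G_D$ to the Taylor coefficients of order at most $k^cD$ of $(\nabla^iu)\circ\gamma$, for all $i\le j$. By the zero estimate and analytic continuation, $\ker J_j=\mathcal F_{j+1}$.

The matrix $J_j$ has size polynomial in $D$. Its entries have a common denominator $\lesssim1$, and all their conjugates are $\lesssim1$. The same is then true of its minors. A nonzero algebraic integer has field norm at least one in absolute value, so every nonzero minor is $\gtrsim1$ in absolute value.

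The product of the nonzero singular values is at least the absolute value of a maximal nonzero minor, and each singular value is $\lesssim1$. So the smallest nonzero singular value is $\gtrsim1$.

*From coefficients to $L^2$.* Let $u\in\mathcal H_j$ be a unit vector. It is orthogonal to $\ker J_j$, and its derivatives of order less than $j$ vanish along $\gamma$. So some entry $f$ of $(\nabla^ju)\circ\gamma$ has a Taylor coefficient of order $O(D)$ with modulus $\gtrsim1$.

On a fixed complex polydisc of radius $2\rho_0$, the function $f$ is holomorphic and $|f|\lesssim1$. By Cauchy's estimate, $\sup|f|\gtrsim1$ on the polydisc of radius $\rho_0$. The two-constants theorem, applied in each variable in turn, gives a fixed $\vartheta\in(0,1)$ with
$$\sup_{|y_i|\le\rho_0}|f|\le\Big(\sup_{[-\rho_0,\rho_0]^{P-c}}|f|\Big)^{\vartheta}\Big(\sup_{|y_i|\le2\rho_0}|f|\Big)^{1-\vartheta}.$$
Thus $|f|\gtrsim1$ at some real point. Since $|\nabla f|\lesssim1$, this persists on a real ball of radius $\gtrsim1$. The lower bound on the density gives (9). ∎

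**Step 1: A comparison network.** Let $\Pi$ be the orthogonal projection onto the normal space of $M$. Choose a smooth, compactly supported, symmetric matrix field $H$ that equals $(\nabla g\nabla g^\top)^{-1}$ near $\operatorname{supp}p$. Let $H_D$ be its Hermite expansion truncated at degree $D+1-2k$.

The Hermite coefficients of $H$ decay faster than every power. By Cramér's inequality, normalized Hermite polynomials are bounded by $Ce^{|x|^2/4}$. Hence the derivatives of $H_D$ up to order three are bounded by $Ce^{|x|^2/4}$. Also, for every $\beta$, we have $\|H_D-H\|\le C_\beta D^{-\beta}$ on $\operatorname{supp}p$.

The field $\phi_D=-\frac12\nabla(g^\top H_Dg)$ lies in $\mathcal F_1$ and satisfies $\nabla\phi_D=-\Pi+O(D^{-\beta})$ on $\operatorname{supp}p$. A first-order Taylor expansion at $z$ gives
$$L_t(\phi_D)\le P-c+C_\beta D^{-\beta}+C\sqrt t\qquad(t\le1/4). \tag{10}$$
The restriction $t\le1/4$ makes the growth bound square integrable.

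By analytic continuation, a field in $\mathcal F_1$ vanishes on each component of $M$ that meets the support. Its derivative kills tangent vectors, so $\|\nabla v+I\|^2=P-c+\|\nabla v+\Pi\|^2$. Theorem 4.1 now gives
$$\mathbb E\|\nabla v_0+\Pi\|^2\le\mathbb E\|\nabla\phi_D+\Pi\|^2\to0\qquad(D\to\infty). \tag{11}$$

**Step 2: Tracking down to $t_D=K^{-8}$.** Let $L_t^*$ be the loss of the true score, and put $e_D(t)=L_t(v_t)-L_t^*\in[0,P]$.

For fixed $t$, we have $e_D(t)\to0$. Indeed, $p_t$ is bounded by a multiple of the density of $\mathcal N(0,2tI)$. The Hermite expansion of $\log p_t$ for that Gaussian converges in its first-order Sobolev space, because $\nabla\log p_t$ grows at most linearly.

By (10), for $t\le1/4$,
$$e_D(t)\le C_\beta D^{-\beta}+r(t),\qquad r(t):=P-c-L_t^*+C\sqrt t.$$
Letting $D\to\infty$ shows that $r\ge0$.

Let $\mathsf H$ denote differential entropy. De Bruijn's identity reads $2t\,\frac d{dt}\mathsf H(p_t)=P-L_t^*$. The bounded density of $p$ gives $p_t\le Ct^{-c/2}$, so $2\mathsf H(p_t)\ge c\log t-C$. Therefore
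$$\int_t^{1/4}r(t')\frac{dt'}{t'}\le2\mathsf H(p_{1/4})-2\mathsf H(p_t)+c\log(4t)+C\le C'.$$

Now $e_D\le C_\beta D^{-\beta}+\min(e_D,r)$, and $\log(1/t_D)$ is polynomial in $D$. Taking $\beta$ large and using dominated convergence gives
$$\int_{t_D}^Te_D(t)\,\frac{dt}t\to0.$$

We apply the Girsanov and Pinsker bound for diffusion samplers (Chen et al., 2023):
$$2\,\mathrm{TV}\big(\mathrm{law}(X_{t_D}),p_{t_D}\big)^2\le\frac{\mathbb E|z|^2}{2T}+\frac12\int_{t_D}^Te_D(t)\,\frac{dt}t.$$
Here explosion counts as a separate state. To justify this, stop both processes on leaving a large ball and let its radius grow; the true process does not explode.

So $X_{t_D}$ can be coupled to equal $z+\sqrt{t_D}\,\epsilon$ with probability at least $1-\eta/2-o(1)$.

**Step 3: Capture.** Fix a small constant $c_0$ and let $\rho=c_0/K$. By (11), $\|\nabla v_0(z)+\Pi(z)\|\le c_0$ with probability $1-o(1)$.

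For such $z$ and $y\in B(z,\rho)$, expand $v_0$ and $g$ at the point of $M$ nearest to $y$. Both vanish there, and the distance from $y$ to $M$ is comparable to $|g(y)|$. Lemma A.2 gives
$$|\nabla g(y)\,v_0(y)+g(y)|\le Cc_0|g(y)|,\qquad|v_0(y)|\le CK|g(y)|.$$
For small $c_0$, Lemma A.1 therefore applies with $\mu=1/4$ and with $CK$ in place of $K$. Averaged over $\epsilon$, its exit bound is $CK^3\sqrt{t_D}\to0$.

With probability at least $1-\eta/2-o(1)$, the sampler thus converges to a zero of $g$ within distance $\rho$ of $z$.

**Step 4: Finite samples.** Fix a large $D$. The samples lie in $\operatorname{supp}p$, so the empirical form $Q_j$ also annihilates $\mathcal F_{j+1}$. The empirical minimizer therefore solves (5) with the same spaces $\mathcal H_j$ and with empirical coefficients. These converge almost surely.

The matrix $A(t)$ is invertible on the compact interval $[0,T]$. So the empirical solutions and their $t$-derivatives converge uniformly, and their values at $t=0$ lie in $\mathcal F_1$. For large $n$, Lemma A.2 holds with $2K$. The integral in Step 2 and the left side of (11) converge to their population values. Steps 2 and 3 then apply to the empirical minimizer. ∎

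### A.6 Proof of Theorem 4.6

**Part 1.** By the Nullstellensatz, $aq+bg=1$ for some polynomials $a,b$. Taking real parts, we may assume that they are real. If $D\ge2k-1+\deg a$, the minimum in (2) is zero. So $hq=1$ on an open subset of $M$, and hence on all of $M$.

**Parts 2 and 3.** Let $W$ be the space of real polynomials of degree at most $D+1-2k$, taken modulo $g$. It contains the affine functions. Let $m=\dim W$, and fix a real zero $x_*$ of $g$.

*Claim. There are $m$ points in $O$ at which interpolation in $W$ is unique, such that the interpolant $h$ of $1/q$ has $h(x_*)<0$.*

*Choosing a slice.* The complex set $\{g=q=0\}$ is nonempty, so it has dimension at least $P-2\ge1$. A generic hyperplane therefore meets it. By Bertini's theorem, a generic hyperplane section of an irreducible variety of dimension at least two is irreducible. Generic conditions hold on a dense set of real hyperplanes. So there is a real affine function $\ell$ such that:

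- $\ell(x_*)\ne0$;
- the complex section $\{g=\ell=0\}$ is irreducible and contains a zero of $q$;
- $\{\ell=0\}$ meets $O$ transversally along a nonempty piece $\Sigma$.

The piece $\Sigma$ has dimension $P-2$, so it is Zariski dense in the section. Hence no polynomial $h$ satisfies $hq=1$ on $\Sigma$.

*An inconsistent set of nodes.* Choose $y_2,\dots,y_r\in\Sigma$ whose evaluation functionals on $W$ form a basis for the span of all evaluations on $\Sigma$. All interpolants of $1/q$ at these points agree on $\Sigma$. So there is $y_1\in\Sigma$ at which they all differ from $1/q$.

*Completing the nodes.* Call $\psi\in W$ *good* if $\psi(x_*)\ne0$ and its differential along $M$ at $y_1$ is nonzero. The space of functions vanishing at $y_2,\dots,y_r$ contains the good function $\ell$. We add nodes one at a time, so that this null space loses one dimension and keeps a good element.

Suppose that it contains a good $\psi$ and an independent $\psi'$. On a connected open subset of $O$ where $\psi\ne0$, the ratio $\psi'/\psi$ is nonconstant and takes infinitely many values. The function $\psi'-\kappa\psi$ is good for all but at most two values of $\kappa$. Add a node where the ratio takes one of the other values. This removes $\psi$ from the null space and keeps $\psi'-\kappa\psi$.

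We end with nodes $y_2,\dots,y_m$ whose evaluations are independent and whose null space is spanned by a good $\psi$. Let $h_1$ interpolate $1/q$ at these nodes. By construction, $\psi(y_1)=0$ and $h_1(y_1)\ne1/q(y_1)$.

*Moving the last node.* For $y\in O$ with $\psi(y)\ne0$, the unique interpolant at $y,y_2,\dots,y_m$ is
$$h=h_1+\frac{1/q(y)-h_1(y)}{\psi(y)}\,\psi.$$
The function $\psi$ changes sign at $y_1$. As $y\to y_1$ from the two sides, the coefficient tends to $+\infty$ and to $-\infty$. Since $\psi(x_*)\ne0$, one side gives $h(x_*)<0$. This proves the claim.

For the uniform law on these $m$ nodes, $h$ is the unique solution of the normal equations
$$\mathbb E[q^2h\psi]=\mathbb E[q\psi]\qquad(\psi\in W). \tag{12}$$
Their matrix is invertible, so the solution depends continuously on the moments of the law. A smooth density $p^0$ supported in $O$ that approximates this law therefore still gives $h(x_*)<0$.

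For part 2, take $x_*\in O$ and give $p^0$ a small positive density near $x_*$. Then $\lambda=hq$ is negative on a set of positive mass.

For part 3, take $x_*$ in the closure of $O$ with $\nabla g(x_*)=0$. Let $p=\eta p^0+(1-\eta)p^\rho$, where $p^\rho$ is a smooth density supported in $O\cap B(x_*,\rho)$. Since $q(x_*)=0$, the contribution of $p^\rho$ to (12) vanishes as $\rho\to0$. The solution for $p$ thus converges to the solution for $p^0$. For small $\rho$ it is negative on all of $\operatorname{supp}p^\rho$.

**Quadratic rules.** Up to a rigid motion and a constant factor, $g$ is either $\sum_{i<P}a_ix_i^2-x_P$ or $\sum_ia_ix_i^2-b$.

In the first case, $q=1+4\sum_ia_i^2x_i^2$ has a complex zero, and $x_P$ can then be chosen to make $g=0$.

In the second case, $g=q=0$ is a linear system in the numbers $x_i^2\in\mathbb C$:
$$\sum_ia_ix_i^2=b,\qquad\sum_ia_i^2x_i^2=0.$$
It has no solution exactly when $b\ne0$ and all nonzero $a_i$ are equal. These are the spheres and round cylinders. ∎

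### A.7 Proof of Proposition 5.1

By Theorem 4.1 and (3), the limiting loss is $P$ for $D<2k-1$. At $D=2k-1$ it is $P-(\mathbb Eq)^2/\mathbb Eq^2<P$. So $D_*=2k-1$.

The guided field equals a field vanishing on $M$ plus $O(t)$, which is all that parts 2 and 3 of Theorem 4.3 use. Its gain is $\lambda^{(D)}+\omega q\,\mathbb Eq/\mathbb Eq^2$. On the compact support of $p$, the first term is bounded and $q$ is bounded below. The gain therefore exceeds $1/2$ for large $\omega$.

For the last statement, consider the polynomials of degree at most $2k-1$ that vanish at the samples drawn so far. A polynomial not divisible by $g$ vanishes only on a $p$-null set. So almost surely each new sample lowers the dimension of this space, until only multiples of $g$ remain. This takes at most $\binom{P+2k-1}{P}$ samples.

The empirical space $\mathcal F_1$ is then spanned by $g\nabla g$. Applying Appendix A.2 to the empirical law gives (3) with empirical averages, and this gain is again positive on $M$. ∎
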